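# Two-sided bounds for belief inference in credal chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sangalli, Krak and De Campos proved that belief inference in a credal chain with good probability intervals returns intervals containing the exact ones. Their theorem does not limit how much wider these intervals can be. We prove such a limit for the full Dempster–Shafer model. It is independent of the length of the chain and needs no mixing or homogeneity assumption. If each variable has at most $n$ states and all exact forward inferences have total width at most $W$, then the belief intervals have total width at most $2n^{CW}$, with $C$ an absolute constant. For linear-vacuous local models the bound improves to $2(n^{CW}-1)$. For $\varepsilon$-contaminated Markov chains we determine the exact worst-case growth, $n^{\min\{4W,1\}+o(1)}$, and for binary chains the optimal loss factor, $2$.

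## 1. Introduction

A credal network (CN) is a Bayesian network whose local distributions are only known to lie in given sets. One way to approximate inferences in a CN is to turn these sets into belief functions and combine them by Dempster's rule, as in the frameworks of Smets [10] and Shenoy [9]. Such an approximation should contain the exact interval without being much wider.

Sangalli, Krak and De Campos [8] study both requirements for chains. Their main theorem [8, Theorem 3.3] proves containment when *good* probability intervals are represented by *standard good masses*. They iterate it along the chain, converting back to an interval after each step. They also note that conservativeness of the joint model essentially follows from work of Miranda and Van Camp [6]. The loss of precision is examined in [8] by simulation: it is moderate for binary variables and grows with the number of states. We know of no earlier bound on this loss that is uniform in the length of the chain.

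We make their theorem two-sided. If the full mass function is kept, the intervals remain conservative and lie inside the step-by-step ones (Theorem 1). Our main result bounds their width in terms of the exact credal width and the number of states (Theorem 2). We also find the optimal constant for binary chains (Theorem 3) and the optimal exponent for contaminated Markov chains (Theorem 4).

The proofs view a focal set as a system of coalescing random walks, which imprecision occasionally replenishes. Walks that are exempt from deletion, and geometrically growing time blocks, are used by Oliveira [7]; see also [5], and [4] for density estimates under symmetric rates. Weighted second moments are used as in [2]. Our chains are neither reversible nor homogeneous, and we prove all the estimates we need.

## 2. Preliminaries

### 2.1. Credal chains

Consider a chain $X_1\to\dots\to X_k$ with state spaces $E_t$, where $2\le|E_t|\le n$. We add a root $X_0$ with $E_0=\{o\}$, so that the prior is also a transition. For each $t\ge1$ and $x\in E_{t-1}$ we are given a coherent probability interval $(\underline p_t(x,\cdot),\overline p_t(x,\cdot))$ on $E_t$. Coherence means that the set $\mathcal K_t(x)$ of distributions between these bounds is nonempty and attains each bound.

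Under complete independence, the rows $P_t(x,\cdot)\in\mathcal K_t(x)$ are chosen freely. Write $P_{s,t}=P_{s+1}\cdots P_t$, with $P_{t,t}$ the identity. Let $\underline{\mathbb P}_{s,t}(x,y)$ and $\overline{\mathbb P}_{s,t}(x,y)$ be the minimum and maximum of $P_{s,t}(x,y)$. The standard backward recursion [3] is

$$\overline{\mathbb P}_{s-1,t}(x,y)=\max_{p\in\mathcal K_s(x)}\sum_zp(z)\overline{\mathbb P}_{s,t}(z,y),\tag{1}$$

and likewise for the minimum. The *credal width* of the chain is

$$W:=\max_{s<t,\ x\in E_s}\ \sum_{y\in E_t}\big(\overline{\mathbb P}_{s,t}(x,y)-\underline{\mathbb P}_{s,t}(x,y)\big).$$

For $s=0$, the sum divided by $|E_t|$ is the average width measured in [8].

### 2.2. Probability intervals and mass functions

A mass function $m$ on $E$ is the law of a nonempty random set $T\subseteq E$. Its belief and plausibility functions are $Bel_m(V)=\Pr(T\subseteq V)$ and $Pl_m(V)=\Pr(T\cap V\ne\emptyset)$.

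Let $(\underline p,\overline p)$ be a coherent interval on $E$ with credal set $\mathcal K$. Put $\underline S=\sum_y\underline p_y$, $\overline S=\sum_y\overline p_y$ and $\varepsilon=1-\underline S$. We call $m$ *admissible* if $m(\{y\})=\underline p_y$ for all $y$ and $Bel_m\le p$ for all $p\in\mathcal K$. An admissible mass always exists: put the remaining mass $\varepsilon$ on $E$.

Following [8], the interval is *good* if $\Delta:=\overline S+(|E|-2)\underline S-(|E|-1)\ge0$. Its *standard good mass* (SGM) gives $\underline p_y$ to $\{y\}$, adds $1-\overline p_y-\sum_{z\ne y}\underline p_z$ to $E\smallsetminus\{y\}$, and gives $\Delta$ to $E$. By [8, Theorem 3.2], its belief function is

$$Bel(V)=\max\Big\{\sum_{y\in V}\underline p_y,\ 1-\sum_{y\notin V}\overline p_y\Big\}.\tag{2}$$

Hence the SGM is admissible, and moving the mass of each focal set to one of its points yields an element of $\mathcal K$. If a bad interval is *fixed* as in [8], by raising upper bounds until it is good, the resulting SGM is admissible for the original interval.

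To cover bad intervals as well, we call an interval *$\gamma$-balanced*, for $0<\gamma\le1$, if

$$\overline p_y-\underline p_y\ge\gamma\varepsilon\ \text{ for all }y,\qquad \overline S-1\ge(|E|-1)\gamma\varepsilon .$$

The numbers $\overline p_y-\underline p_y-\gamma\varepsilon$ are then nonnegative and sum to at least $(1-\gamma)\varepsilon$. So there is a distribution $q$ with

$$\underline p+(1-\gamma)\varepsilon q+\gamma\varepsilon\mathbf 1_{\{z\}}\in\mathcal K\quad\text{for all }z\in E.\tag{3}$$

A coherent interval whose widths are all positive is balanced for some $\gamma$. A *linear-vacuous* interval, where $\overline p=\underline p+\varepsilon$, is good and $1$-balanced, and its SGM gives mass $\varepsilon$ to $E$.

## 3. Belief inference in chains

Choose an admissible mass for every local interval, and let $T_t(x)$ be independent random sets with these laws. Define

$$R_{s,s}(x)=\{x\},\qquad R_{s,t}(x)=\bigcup_{z\in R_{s,t-1}(x)}T_t(z),\qquad R_t=R_{0,t}(o).$$

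Smets' conditional embedding turns $T_t(x)$ into the constraint "if $X_{t-1}=x$ then $X_t\in T_t(x)$", and Dempster's rule intersects these independent constraints. There is no conflict, since every partial path satisfying them can be extended. The marginal on $X_t$ of the full Dempster–Shafer model is therefore the law of $R_t$. More generally, the *belief interval* for $X_t=y$ given $X_s=x$ is

$$\big[\Pr(R_{s,t}(x)=\{y\}),\ \Pr(y\in R_{s,t}(x))\big].$$

One sample of $R_{s,t}(x)$ requires at most $kn$ local draws.

The *step-by-step* procedure of [8] is different. To compute an endpoint for $X_{t+1}$, it takes the SGM $\tilde m$ of a good interval containing its current interval for $X_t$, and evaluates

$$\sum_V\tilde m(V)\prod_{x\in V}\Pr(T_{t+1}(x)\subseteq B).\tag{4}$$

The choice $B=\{y\}$ gives the lower endpoint, and $B=E_{t+1}\smallsetminus\{y\}$ gives one minus the upper endpoint.

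**Theorem 1.** *For admissible local masses, every belief interval contains $[\underline{\mathbb P}_{s,t}(x,y),\overline{\mathbb P}_{s,t}(x,y)]$. If the local intervals are good and the local masses are their SGMs, each marginal belief interval is contained in the step-by-step interval, whichever fixings are used.*

*Proof.* Fix $B\subseteq E_t$ and put $h_s(x)=\Pr(R_{s,t}(x)\cap B\ne\emptyset)$. Let $m$ be the law of $T_s(x)$. For every $p\in\mathcal K_s(x)$,

$$h_{s-1}(x)\ge\mathbb E\max_{z\in T_s(x)}h_s(z)=\int_0^1Pl_m(\{h_s>c\})\,dc\ge\sum_zp(z)h_s(z).$$

By induction, $h_s(x)\ge P_{s,t}(x,B)$ for every choice of rows. Taking $B=\{y\}$ and its complement proves the first claim.

For the second claim we use induction on $t$; the two intervals agree at $t=1$. Let $m$ now be the law of $R_t$. Belief is superadditive and plausibility is subadditive, so the induction hypothesis and (2) give $Bel_m\ge Bel_{\tilde m}$. Expression (4) equals $\mathbb E\,Bel_{\tilde m}(\{x:T_{t+1}(x)\subseteq B\})$. With $m$ in place of $\tilde m$, it equals $\Pr(R_{t+1}\subseteq B)$. ∎

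### 3.1. Credal bound on the loss

Define $W_{Bel}$ in the same way as $W$, using belief intervals. Let $\Pi:=\max_{s,t,x}\mathbb E|R_{s,t}(x)|$ be the largest sum of singleton plausibilities. The total width for one query is $\mathbb E\big[|R|\mathbf 1_{|R|\ge2}\big]$. Together with Theorem 1, this gives

$$\max\{W,\Pi-1\}\le W_{Bel}\le\min\{\Pi,\,2(\Pi-1)\}.\tag{5}$$

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every credal chain, of any length, and all admissible local masses.*

*(a) If all local intervals are good, then $\Pi\le2n^{CW}$, and hence*
$$W\le W_{Bel}\le2n^{CW}.$$

*(b) If all local intervals are $\gamma$-balanced, then $\Pi\le n^{CW/\gamma}$, and hence*
$$W\le W_{Bel}\le2\big(n^{CW/\gamma}-1\big).$$

In case (b), if $CW\ln n\le\gamma$, then $W_{Bel}\le(4C\gamma^{-1}\ln n)W$. The proof gives $C=28800$ in (a) and $C=3200$ in (b); these values are not optimized.

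If $W=0$, all local models are precise and there is nothing to prove. Otherwise we treat both cases together, setting

$$(D,\theta)=(2,W)\ \text{ in (a)},\qquad(D,\theta)=(1,W/\gamma)\ \text{ in (b)}.$$

Fix any rows $P_t(x,\cdot)\in\mathcal K_t(x)$, and write

$$\varepsilon_t(x)=1-\sum_y\underline p_t(x,y),\qquad L_{r,t}=\sum_y\max_zP_{r,t}(z,y).$$

Let $F_t(x)=y$ if $T_t(x)=\{y\}$. If $T_t(x)$ is not a singleton, draw $F_t(x)$ independently from $(P_t(x,\cdot)-\underline p_t(x,\cdot))/\varepsilon_t(x)$. The variables $F_t(x)$ are independent, with laws $P_t(x,\cdot)$. Put $F_{s,t}=F_t\circ\dots\circ F_{s+1}$.

Let $\tau_{s,x}$ be the first $r$ with $|R_{s,r}(x)|\ge2$, or $\infty$ if there is none. Before this time, $R_{s,r}(x)=\{F_{s,r}(x)\}$.

The first lemma says that a small credal width forces the chain to forget its state as imprecision accumulates.

**Lemma 1.** *For all $s<t$ and $x\in E_s$,*
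$$\sum_{r=s+1}^t\Pr(\tau_{s,x}=r)\,(L_{r,t}-D)_+\le\theta .$$

*Proof.* Put $G_r(z)=\sum_y\overline{\mathbb P}_{r,t}(z,y)-1$, so that $0\le G_r\le W$. Set $\gamma=1$ in case (a). We claim that

$$G_{r-1}(x)\ge\sum_z\underline p_r(x,z)G_r(z)+\gamma\,\varepsilon_r(x)(L_{r,t}-D)_+ .\tag{6}$$

For each target $y$ we choose a distribution $p$ in (1). On the part $p-\underline p_r(x,\cdot)$ we use $\overline{\mathbb P}_{r,t}\ge P_{r,t}$, and then we sum over $y$.

In case (b), choose (3) with $z$ maximizing $P_{r,t}(z,y)$. This gives (6) directly, since $L_{r,t}\ge1$.

In case (a), move the mass of each focal set $V$ of the SGM to a maximizer of $P_{r,t}(\cdot,y)$ in $V$. A non-singleton $V$ then contributes its mass times $\sum_y\max_{z\in V}P_{r,t}(z,y)-1$. This factor is nonnegative. It is also at least $L_{r,t}-2$, because $V$ omits at most one row and that row sums to $1$. These sets have total mass $\varepsilon_r(x)$, so (6) holds again.

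Finally, iterate (6) and use $\Pr(\tau_{s,x}=r)=\sum_z(\underline p_{s+1}\cdots\underline p_{r-1})(x,z)\,\varepsilon_r(z)$. ∎

The second lemma turns forgetting into coalescence. Its proof is in the Appendix.

**Lemma 2.** *Let $1\le s\le t$, and suppose that $\Pr(\tau_{s-1,x}\le t)\ge u>0$ for some $x$. Then*
$$\mathbb E\big(|F_{s,t}(E_s)|-D\big)_+\le K\theta/u,$$
*where $K=32$ if $D=1$ and $K=288$ if $D=2$.*

*Proof of Theorem 2.* The subchain started at $X_s=x$ satisfies the same hypotheses and has credal width at most $W$. So it suffices to bound $\mathbb E|R_t|$. Put $\delta=2K\theta$ and

$$M_t=(|R_t|-D)_+,\qquad f(z)=\max_{0\le t\le k}\mathbb E\min\{M_t,z\}\quad(z>0).$$

We first prove that

$$f(z)\le f(z/2)+\delta\big(D+f(z/\delta)\big).\tag{7}$$

Fix $t$ and let $u=\delta/z$. Let $s\le t$ be the least index with $\max_x\Pr(\tau_{s,x}\le t)\le u$; the index $t$ itself qualifies. Put $Z=(|F_{s,t}(E_s)|-D)_+$. If $s=0$, then $Z=0$. Otherwise Lemma 2 gives $\mathbb EZ\le z/2$.

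Let $\mathcal B$ be the event that $\tau_{s,x}\le t$ for some $x\in R_s$. The set $R_s$ is independent of all draws after time $s$, so

$$\Pr(\mathcal B)\le\mathbb E\min\{1,u|R_s|\}\le u\big(D+f(1/u)\big).$$

Outside $\mathcal B$ we have $R_t=F_{s,t}(R_s)$, and hence $M_t\le\min\{M_s,Z\}$. Independence and Jensen's inequality give $\mathbb E\min\{M_s,Z\}\le f(z/2)$. Thus $\mathbb E\min\{M_t,z\}\le f(z/2)+z\Pr(\mathcal B)$, which proves (7).

If $\delta>1/50$, then $\mathbb E|R_t|\le n\le n^{50\delta}$. Otherwise put $a=8\delta$ and $\phi(z)=(1+z)^a-1$. Then $\delta^{-a}<2$, and $1-(3/4)^a\ge a/4=2\delta$ by concavity. For $z\ge1$ it follows that

$$\phi(z)-\phi(z/2)\ge2\delta(1+z)^a\ge\delta\big(1+\phi(z/\delta)\big).\tag{8}$$

The function $f$ is continuous. It is linear on $(0,1]$, because $M_t$ is an integer, and constant on $[n,\infty)$. Since $\phi$ is concave and increasing with $\phi(0)=0$, the ratio $f/\phi$ attains its supremum $\rho$ at some $z\in[1,n]$. At this point, (7) and (8) give

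$$\rho\phi(z)\le\rho\phi(z/2)+\delta D+\delta\rho\,\phi(z/\delta)\le\rho\phi(z)+\delta(D-\rho).$$

Hence $\rho\le D$, and $\mathbb E|R_t|\le D+f(n-1)\le Dn^{8\delta}$. For every $\delta$ we therefore have $\Pi\le Dn^{100K\theta}$. The bounds on $W_{Bel}$ follow from (5). ∎

### 3.2. Binary chains

For binary variables the admissible mass is unique, and the two forms of belief inference coincide. Marginal widths now suffice to control the loss. Let $w_t$ be the width of the exact interval for $\mathbb P(X_t=1)$.

**Theorem 3.** *In a binary chain, for $t\ge2$, each endpoint of the marginal belief interval for $X_t$ is within $\frac12\max_{1\le s<t}w_s$ of the exact endpoint. In particular, its width is at most $2\max_{s\le t}w_s$. Both constants are optimal.*

*Proof.* Put $w=\max_{s<t}w_s$ and $d_s(y)=\underline{\mathbb P}(X_s=y)-\Pr(R_s=\{y\})$, so that $d_1=0$. Fix $s<t$ and $y$, and write $l_i=\underline p_{s+1}(i,y)$. By symmetry, assume $l_0\le l_1$. Then

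$$\underline{\mathbb P}(X_{s+1}=y)=\sum_il_i\,\underline{\mathbb P}(X_s=i)+w_sl_0,$$
$$\Pr(R_{s+1}=\{y\})=\sum_il_i\Pr(R_s=\{i\})+\big(w_s+d_s(0)+d_s(1)\big)l_0l_1 .$$

If $d_s\le w/2$, subtraction gives

$$d_{s+1}(y)=\big(w_s+d_s(0)\big)l_0(1-l_1)+d_s(1)l_1(1-l_0)\le\tfrac w2(l_1+3l_0-4l_0l_1).$$

The last bracket is affine in $l_0\in[0,l_1]$, with endpoint values $l_1$ and $4l_1(1-l_1)$. It is therefore at most $1$. This proves the claim for lower endpoints by induction, and conjugacy gives the upper endpoints.

If all local lower bounds equal $(1-\varepsilon)/2$, then $w_t=\varepsilon$, and the recursion gives $d_t(y)\to\frac\varepsilon2\cdot\frac{1-\varepsilon^2}{1+\varepsilon^2}$. Letting $\varepsilon\to0$ proves optimality. ∎

## 4. Worst-case analysis

### 4.1. Contaminated Markov chains

Let $P$ be a stochastic matrix on $E$ and let $0<\varepsilon<1$. The *contaminated chain* $(P,\varepsilon)$ starts in a fixed state. Every transition has $\underline p=(1-\varepsilon)P$ and $\overline p=\underline p+\varepsilon$, and is represented by SGMs. For these chains, $W$, $W_{Bel}$ and $\Pi$ denote suprema over all lengths.

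Induction in (1) shows, as in [3], that the upper $t$-step probability is $(1-\varepsilon)^tP^t(x,y)+\varepsilon\sum_{j<t}(1-\varepsilon)^j\max_zP^j(z,y)$. The lower probability has $\min$ in place of $\max$. Hence

$$W=\varepsilon\sum_{j\ge0}(1-\varepsilon)^j\sum_y\Big(\max_zP^j(z,y)-\min_zP^j(z,y)\Big).\tag{9}$$

Let $\Pi^*(n,w)$ be the supremum of $\Pi$ over contaminated chains with at most $n$ states and $W\le w$. By (5), it is within $1$ of the corresponding supremum of $W_{Bel}$.

**Theorem 4.** *For every fixed $w>0$,*
$$\Pi^*(n,w)=n^{\min\{4w,\,1\}+o(1)}\qquad(n\to\infty).$$

The proof is in the Appendix. Thus the worst-case *average* width of the belief intervals decays polynomially in $n$ exactly when $w<1/4$. Also, the constant in Theorem 2 must be at least $4$.

The next example shows that Theorem 2(b) has the right order for linear-vacuous models for every $n$, including when $w$ is very small.

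**Example 1.** Let $0<w\le1/2$. For small $h$, take $\underline p(x,y)=h+(1-nh-wh)\mathbf 1_{x=y}$ and $\varepsilon=wh$. By (9), $W=nw/(n+w)\le w$.

As $h\to0$, the process $|R_{\lfloor v/h\rfloor}|$ converges to a chain on $\{1,\dots,n\}$ that moves from $N$ to $N-1$ at rate $N(N-1)$, and to $n$ at rate $wN$. Let $\pi$ be its stationary law, and put $Q_N=\sum_{i\le N}i\pi_i$. Balancing the flow between $\{1,\dots,N\}$ and its complement gives $Q_{N+1}=(1+w/N)Q_N$. Hence $Q_N/Q_n\le(N/n)^w$. Summing $\sum_N\pi_N=1$ by parts, we get

$$\frac1{Q_n}=\frac1n+\sum_{N<n}\frac{Q_N/Q_n}{N(N+1)}\le\frac1n+\int_1^n\frac{(z/n)^w}{z^2}\,dz=n^{-w}\Big(1+w\int_1^nz^{w-2}dz\Big).$$

The last integral is at most $2(1-n^{-1/2})\le\frac67\ln n$. So $Q_n\ge n^{w/7}$, and

$$n^{w/7}\le\Pi^*(n,w)\le n^{Cw}\qquad\text{for all }n\ge2,\ 0<w\le\tfrac12 .\qquad\diamond$$

**Example 2.** The step-by-step procedure does not satisfy Theorem 2(b). On $\{0,1,2,3\}$, let $P(x,y)=1/2$ for $y\equiv2x,\,2x+1\pmod4$. All rows of $P^2$ are uniform, so $W\le6\varepsilon$ by (9). Theorem 2 then gives $W_{Bel}=O(\varepsilon)$.

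Every column of $P$ has two zeros, and every non-singleton focal set of an SGM has at least three elements. So only singletons contribute to (4) when $B=\{y\}$. The sum of the step-by-step lower bounds is multiplied by $1-\varepsilon$ at each step, while the upper bounds sum to at least $1$. The total width therefore has lower limit at least $1$, for every $\varepsilon>0$. In particular, the two procedures differ, although [8, Section 3.3] identifies them. ⋄

### 4.2. The role of the hypotheses

**Example 3.** Take states $1,2,3$ and $n-3\ge1$ absorbing states. Fix integers $q,j\ge2$ and put $\rho=1/q$. Let $I$ be the interval generated by the mass $m(\{1\})=1-\rho$, $m(\{1,2,3\})=\rho$. We represent $I$ by this mass, which is admissible. The chain starts at $1$ and runs for $q^{j-1}$ rounds, each with $j+1$ steps:

- In step $1$, the states $1,2,3$ use $I$.
- In steps $2,\dots,j$, state $1$ stays fixed and the states $2,3$ use $I$.
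- In step $j+1$, state $1$ stays fixed and the states $2,3$ move to a uniformly chosen absorbing state.

From an absorbing state, or from $2$ or $3$ just before the last step of a round, the future is precise. From any other starting point, every compatible law has $\mathbb P(X_t\ne1)\le3\rho$. Indeed, three events each have probability at most $\rho$: the first move does not lead to $1$; some later round leads from $1$ to absorption; and $X_t\in\{2,3\}$. Hence $W\le3n\rho$.

In the belief model, $1\in R_t$ for all $t\ge1$. Each round independently adds a uniformly chosen absorbing state with probability $\rho(2\rho-\rho^2)^{j-1}$. The expected number of such rounds is $\rho(2-\rho)^{j-1}$, which tends to infinity with $j$. So $\Pi$ and $W_{Bel}$ can be at least $n-2-o(1)$ while $W\to0$.

For $n=4$ all these intervals are good. The factor $2$ in Theorem 2(a) is therefore optimal, and goodness cannot replace balance in (b). For $n\ge5$, the example shows that (a) fails without goodness. ⋄

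**Example 4.** The authors of [8] ask whether the accuracy they observe for binary chains extends to more complex graphs. In the worst case it does not. Take binary roots $Y_1,\dots,Y_k$ with $\mathbb P(Y_t=1)\in[\frac{1-\varepsilon}2,\frac{1+\varepsilon}2]$. Form a polytree by setting $X_1=Y_1$ and $X_t=X_{t-1}+Y_t\bmod2$. Every exact marginal interval has width at most $\varepsilon$. The focal set of $X_k$ is a singleton only if those of all the roots are. So its belief interval has width $1-(1-\varepsilon)^k\to1$. ⋄

## 5. Conclusion

For chains with good or balanced intervals, the full Dempster–Shafer model is conservative, and its width is bounded in terms of the exact credal width, uniformly in the length. For linear-vacuous models the worst-case loss is a factor of order $\ln n$ at small widths, and it grows as a power of $n$ at fixed width. The constants in Theorem 2 are large, so that theorem describes orders of growth rather than practical numerical error bounds. We do not know whether the exponent $4W$ of Theorem 4 remains valid for inhomogeneous chains. The query-dependent ad-hoc masses of [8] need not be admissible and are not covered by our results.

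## A. Appendix

### Proof of Lemma 2

*Step 1: one block.* Let $\alpha$ be a probability distribution on times $r_0\le r\le r_1$. Suppose that $\Lambda>0$ satisfies

$$\sum_{r,r'}\alpha_r\alpha_{r'}L_{r\wedge r',\,r\vee r'}\le1+\Lambda.$$

We show that, for every nonempty $A\subseteq E_{r_0}$ and every integer $g\ge1$,

$$\mathbb E|F_{r_0,r_1}(A)|\le g+\frac{|A|\Lambda}{g+\Lambda}.\tag{10}$$

Run independent walks with transitions $P_r$: one ordinary walk from each point of $A$, and $g$ *guards* $Y^1,\dots,Y^g$ started uniformly in $A$. Delete an ordinary walk when it first shares a state with a guard. Guards are never deleted.

Realize $F_{r+1}(z)$ as the next move of the first undeleted walk at $z$, in a fixed order, or as a fresh draw if there is none. These maps have the correct joint law. By induction, every state of $F_{r_0,r}(A)$ is occupied by an undeleted walk. It therefore suffices to show that an independent walk $Y$, started uniformly in $A$, meets a guard with probability at least $g/(g+\Lambda)$.

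Let $\mu_r$ be the law of $Y_r$, and put $I_i=\sum_r\alpha_r\mathbf 1\{Y_r=Y^i_r\}/\mu_r(Y_r)$. Given $Y$, the $I_i$ are independent with mean $1$. For $r\le r'$, the coefficient of $\alpha_r\alpha_{r'}$ in $\mathbb EI_i^2$ is

$$\sum_{y:\,\mu_{r'}(y)>0}\frac{\sum_z\mu_r(z)P_{r,r'}(z,y)^2}{\mu_{r'}(y)}\le L_{r,r'}.\tag{11}$$

Thus $I=\sum_iI_i$ has $\mathbb EI=g$ and $\mathbb EI^2\le g(g+\Lambda)$. By Cauchy–Schwarz, $\Pr(I>0)\ge g/(g+\Lambda)$, which proves (10).

For $|A|\ge2$, put $c=\sqrt{(|A|-1)\Lambda}$ and $g=\lceil c\rceil$. If $c\ge1$, then $g-1\le c$ and $|A|\Lambda=c^2+\Lambda\le c(g+\Lambda)$. If $c<1$, then $g=1$ and $|A|\Lambda\le2c^2\le2c$. In both cases, and trivially when $|A|=1$,

$$\mathbb E|F_{r_0,r_1}(A)|-1\le2\sqrt{(|A|-1)\Lambda}.\tag{12}$$

*Step 2: a change of time.* For $0<v\le u$, let $r(v)$ be the least $r$ with $\Pr(\tau_{s-1,x}\le r)\ge v$. Then $s\le r(v)\le t$. By Lemma 1,

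$$\int_0^{v'}(L_{r(v),r(v')}-D)_+\,dv\le\theta\qquad(0<v'\le u).$$

For a block $[v_0,v_1]\subseteq(0,u]$, let $\alpha$ be the image under $r$ of the uniform distribution on the block. Step 1 then applies between $r(v_0)$ and $r(v_1)$, with

$$\Lambda=D-1+2\theta/(v_1-v_0).$$

Put $N(v)=|F_{s,r(v)}(E_s)|$ and $e(v)=\mathbb EN(v)-1$. The function $N$ is nonincreasing, and $|F_{s,t}(E_s)|\le N(u)$.

On the block $[2^{-i}v,2^{1-i}v]$, for $i\ge1$, we have $\Lambda\le2^iB$, where $B=(D-1)/2+2\theta/v$. Conditioning on the set at the start of the block, (12) and Jensen's inequality give $e(2^{1-i}v)\le\big(2^{i+2}B\,e(2^{-i}v)\big)^{1/2}$. Since $e\le n$, iteration yields

$$e(v)\le\prod_{i\ge1}(2^{i+2}B)^{2^{-i}}=16B=8(D-1)+32\theta/v .$$

This proves the lemma when $D=1$, and also when $D=2$ and $u\le8\theta$.

*Step 3: the remaining case.* Let $D=2$ and $j=\lfloor u/(8\theta)\rfloor\ge1$. By Step 2, $e(8\theta)\le12$. A block of length $8\theta$ has $\Lambda=5/4$. Suppose it starts with $N\ge3$ states and ends with $N'$ states. Since $1\le N'\le N$, we have $(N'-2)_+\le\frac{N-2}{N-1}(N'-1)$. So (10) with $g=1$ gives

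$$\mathbb E(N'-2)_+\le\frac{N-2}{N-1}\cdot\frac{5N}9\le\frac56(N-2).$$

If $N\le2$, then $(N'-2)_+=0$. After $j-1$ such blocks,

$$\mathbb E(N(u)-2)_+\le12\,(5/6)^{j-1}\le\frac{36}{j+1}\le\frac{288\,\theta}{u}.\qquad∎$$

### Proof of Theorem 4

Take $P_t=P$. Each state then *bursts*, meaning that it draws the focal set $E$, with probability $\varepsilon$ and independently of the maps $F_t$. A burst by a member of the current random set resets that set to $E$, so these bursts form a renewal process. Count time from a reset, let $\zeta$ be the time of the next one, and put $A_t=F_{0,t}(E)$.

**Upper bound.** Since $\Pi\le n$, assume $w<1/4$. Fix a small $\delta>0$. We may take $|E|=n\ge1/\delta$, as otherwise $\Pi\le1/\delta$. By (9), $n\varepsilon\le w$, so $\varepsilon\le\delta$. Put

$$L_j=\sum_y\max_zP^j(z,y),\quad e_t=\mathbb E|A_t|,\quad J=\lceil\delta/\varepsilon\rceil,\quad H=(w+3\delta)/\varepsilon .$$

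Both $L_j$ and $e_t$ are nonincreasing, and $n,J\le H$. By (9),

$$\sum_{j<J}L_j\le J+\frac w{\varepsilon(1-\delta)}\le H.$$

Lemma 2, with $D=1$ and $u=\varepsilon t/2$, gives $e_t\le65H/t$ for $1\le t\le J$. We now improve the constant $65$ to $4$, on average over $t$.

*Step 1: a sharper block estimate.* For integers $j,b\ge0$ and $1\le\ell\le J$, we claim that

$$e_j-e_{j+b+\ell}\ge\frac{(e_j-L_b)_+^2}{4H/\ell+8e_j}.\tag{13}$$

Start independent $P$-walks $Y^a$ from the points $a$ of a set of size $N$. Realize the coalescing system by keeping only the first of any undeleted walks that share a state. Two walks that meet cannot both survive. So the number of deletions is at least the size of any matching in the graph of pairs that meet.

Put $\nu_r(y)=\sum_aP^r(a,y)$. Give each pair $\sigma=\{a,a'\}$ the weight

$$I_\sigma=\frac1\ell\sum_{r=b+1}^{b+\ell}\frac{\mathbf 1\{Y^a_r=Y^{a'}_r\}}{\nu_r(Y^a_r)} .$$

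Let $\Sigma$ be the sum of $I_\sigma I_{\sigma'}$ over ordered pairs of distinct edges that share a vertex. Then

$$2\sum_\sigma\mathbb EI_\sigma\ge N-L_b,\qquad\sum_\sigma\mathbb EI_\sigma^2\le H/\ell,\qquad\mathbb E\Sigma\le N .$$

The first bound follows from $\sum_aP^r(a,y)^2\le\nu_r(y)\max_zP^r(z,y)$. For the second, computation (11) with $\nu$ in place of $\mu$ gives $2\sum_\sigma\mathbb EI_\sigma^2\le\ell^{-2}\sum_{r,r'}L_{|r-r'|}$. For the third, condition on $Y^a$: the weights of the edges at $a$ are then independent, and their means sum to at most $1$.

Build a matching $\mathcal M$ greedily. Select a heaviest remaining edge $\sigma$ of positive weight, remove it together with all remaining adjacent edges, and repeat. Let $U,U'$ be the total weights of the adjacent edges removed at the two ends of $\sigma$. Each such edge weighs at most $I_\sigma$. So $U^2$ is at most $I_\sigma U$ plus the off-diagonal terms of $U^2$, and likewise for $U'$. It follows that

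$$(I_\sigma+U+U')^2\le I_\sigma^2+2I_\sigma(U+U')+2U^2+2U'^2\le I_\sigma^2+2\Sigma_\sigma,$$

where $\Sigma_\sigma$ is the part of $\Sigma$ within the removed group. The groups partition the edges of positive weight. Cauchy–Schwarz therefore gives

$$\tfrac14(N-L_b)_+^2\le\mathbb E|\mathcal M|\,(H/\ell+2N).$$

The function $N\mapsto(N-L_b)_+^2/(4H/\ell+8N)$ is convex. Conditioning on $A_j$ and applying Jensen's inequality proves (13).

*Step 2: summation.* Let $\delta^{-3}\le t<J$, and take $b=\lfloor\delta^3t\rfloor$ and $\ell=\lfloor\delta^2t\rfloor$. Suppose that $e_t>L_b/\delta$. For $\delta t\le j\le t$, we then have $L_b\le\delta e_j$ and $e_j\le65\delta H/\ell$. By (13),

$$\frac1{e_{j+b+\ell}}-\frac1{e_j}\ge\frac{(1-\delta)^2\ell}{(4+520\delta)H}.$$

There are $(1-O(\delta))t/\ell$ consecutive blocks of length $b+\ell$ in $[\delta t,t]$. Hence $1/e_t\ge(1-O(\delta))t/(4H)$. Whether or not the supposition holds, we obtain

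$$e_t\le(4+O(\delta))H/t+\delta^{-1}L_{\lfloor\delta^3t\rfloor}.$$

Use this for $t\ge\delta^{-3}H/n$, and use $e_t\le n$ for smaller $t$. Since $J\le H$ and $\sum_{j<J}L_j\le H$,

$$\varepsilon\sum_{t<J}e_t\le(4w+O(\delta))\ln n+O_\delta(1).$$

Jensen's inequality, together with $\varepsilon\le\delta$, now gives

$$p:=\Pr(\zeta>J)=\mathbb E(1-\varepsilon)^{\sum_{t<J}|A_t|}\ge c_\delta\,n^{-4w-O(\delta)},\qquad c_\delta>0.$$

*Step 3: renewal.* Let $u_j$ be the probability of a reset $j$ steps after a given one, with $u_0=1$. Over any $J$ consecutive indices, the $u_j$ sum to at most $1/p$. This holds because the events "a reset at $j$ and none in the next $J$ steps" are disjoint.

Start the random set from one state, and let $R$ be its value after $t$ steps. Since $n\varepsilon\le1$, the probability of a reset at step $t+1$ is at least $\frac\varepsilon2\mathbb E|R|$. Decomposing by the first reset, this probability equals

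$$\sum_{r=1}^{t+1}\varepsilon(1-\varepsilon)^{r-1}u_{t+1-r}\le\frac{\varepsilon}{p(1-e^{-\delta})}.$$

Thus $\Pi\le O_\delta(n^{4w+O(\delta)})$, and $\delta$ is arbitrarily small.

**Lower bound.** Fix $0<a<\min\{4w,1\}$. Choose $\kappa<2$ and an integer $\ell$ with $2w\kappa\ell/(\ell+2)\ge a$. Then choose $\delta>0$ with $(\frac12+2\delta)\kappa<1$. Implicit constants below may depend on these choices, but not on $n$.

*Step 1: the chain.* Let $E=\{1,\dots,\ell\}\times\{1,\dots,N\}$ and $n=\ell N$, with $N$ large. The matrix $P_0$ moves $(i,c)$ to $(i+1,c)$ for $i<\ell$. It moves $(\ell,c)$ to a uniform point of the first layer $\{1\}\times\{1,\dots,N\}$. Put $q=N^{-1/2}$ and $P(x,y)=(1-q)P_0(x,y)+q/n$. Both matrices are doubly stochastic, and

$$P^j(x,y)=(1-q)^jP_0^j(x,y)+\big(1-(1-q)^j\big)/n.$$

For $y$ in layer $i$ and $j\ge i$, we have $P_0^j(\cdot,y)\le1/N$. So (9) gives

$$W\le\varepsilon n\Big(\frac{\ell+1}2+\frac1{qN}\Big)\le\frac{\varepsilon n(\ell+2)}2.$$

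We take $\varepsilon=2w/(n(\ell+2))$, so that $W\le w$.

*Step 2: avoiding a reset.* Define $\nu_0\equiv1$ and $\nu_{t+1}=\Phi(\nu_t)$, where

$$\Phi(\nu)(y)=1-\prod_x\big(1-(1-\varepsilon)\nu(x)P(x,y)\big).$$

Write $|\nu|=\sum_y\nu(y)$. We use the following inequality, in the spirit of the negative correlation lemma of [1]: for all $B\subseteq E$,

$$\Pr(\zeta>t,\ A_t\cap B=\emptyset)\le e^{-\varepsilon\sum_{j<t}|\nu_j|}\prod_{y\in B}(1-\nu_t(y)).\tag{14}$$

It is clear for $t=0$. For the induction step, let $V$ be the set of states that burst or move into $B$ at step $t+1$. The event at time $t+1$ is $\{\zeta>t,\ A_t\cap V=\emptyset\}$, and $V$ is independent of the past. Apply (14) to $V$ and average, using

$$\mathbb E\prod_{x\in V}(1-\nu_t(x))=\prod_x\Big(1-\varepsilon\nu_t(x)-(1-\varepsilon)\nu_t(x)P(x,B)\Big)\le e^{-\varepsilon|\nu_t|}\prod_{y\in B}(1-\nu_{t+1}(y)).$$

The last inequality follows from $1-\sum c_i\le\prod(1-c_i)$ for $c_i\in[0,1]$. This proves (14).

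*Step 3: estimating the recursion.* Suppose $\nu_t\ge z$ everywhere, where $\ell\varepsilon/\delta\le z\le1$. We claim that, for large $N$,

$$\nu_{t+j}\ge z-(\tfrac12+2\delta)z^2\qquad(0\le j\le\ell).\tag{15}$$

Since $\Phi$ is monotone, we may assume $\nu_t\equiv z$. The iterates stay at most $z$, because $\Phi(\nu)\le\nu P$. Bonferroni's inequality gives

$$\Phi(\nu)\ge\nu P-\varepsilon z-\tfrac12z^2\chi,\qquad\chi(y)=1-\sum_xP(x,y)^2 .$$

Here $\chi$ is at most $2q$ plus the indicator of the first layer. For $i<\ell$, the matrix $P^i$ maps that indicator to at most $q$ plus the indicator of layer $i+1$. Hence $\sum_{i<\ell}\chi P^i\le1+3\ell q$, and (15) follows once $3\ell q\le2\delta$.

Put $z_i=\kappa/(i+i_0)$. For a sufficiently large constant $i_0$, we have $z_0\le1$ and $z_{i+1}\le z_i-(\frac12+2\delta)z_i^2$ for all $i\ge0$. By (15), $\nu_j\ge z_{i+1}$ for $i\ell\le j\le(i+1)\ell$, as long as $z_i\ge\ell\varepsilon/\delta$. Since $\varepsilon n\ell\kappa\ge a$, there is a constant $c>0$ such that

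$$\varepsilon\sum_{j<t}|\nu_j|\ge a\ln t-O(1)\qquad(1\le t\le c/\varepsilon).$$

By (14) with $B=\emptyset$, we get $\Pr(\zeta>t)=O(t^{-a})$ in this range. Every later step causes a reset with conditional probability at least $\varepsilon$. As $a<1$, it follows that $\mathbb E\zeta=O(\varepsilon^{a-1})$.

Starting from one state, the long-run expected frequency of resets is $1/\mathbb E\zeta$, by the elementary renewal theorem. The probability of a reset at any given step is at most $\varepsilon\Pi$. Therefore

$$\Pi\ge\frac1{\varepsilon\,\mathbb E\zeta}=\Omega(n^a).$$

Since $\Pi^*(n,w)$ is nondecreasing in $n$, this extends from multiples of $\ell$ to all large $n$. Letting $a\uparrow\min\{4w,1\}$ completes the proof. ∎

## References

[1] R. Arratia. Limiting point processes for rescalings of coalescing and annihilating random walks on $\mathbb Z^d$. *Ann. Probab.* 9, 1981.

[2] I. Benjamini, R. Pemantle and Y. Peres. Martin capacity for Markov chains. *Ann. Probab.* 23, 1995.

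[3] G. de Cooman, F. Hermans and E. Quaeghebeur. Imprecise Markov chains and their limit behavior. *Probab. Engrg. Inform. Sci.* 23, 2009.

[4] J. Hermon, S. Li, D. Yao and L. Zhang. Mean field behavior during the Big Bang regime for coalescing random walks. arXiv:2105.11585.

[5] V. Kanade, F. Mallmann-Trenn and T. Sauerwald. On coalescence time in graphs: when is coalescing as fast as meeting? arXiv:1611.02460.

[6] E. Miranda and A. Van Camp. The law of iterated expectation and imprecise probabilities. *Fuzzy Sets and Systems*, 2025. doi:10.1016/j.fss.2024.109258.

[7] R. I. Oliveira. On the coalescence time of reversible random walks. *Trans. Amer. Math. Soc.* 364, 2012.

[8] M. Sangalli, T. Krak and C. De Campos. Towards conservative inference in credal networks using belief functions: the case of credal chains. arXiv:2507.07619, 2025.

[9] P. P. Shenoy. Making inferences in incomplete Bayesian networks: a Dempster–Shafer belief function approach. *Int. J. Approx. Reason.* 160, 2023.

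[10] P. Smets. Belief functions: the disjunctive rule of combination and the generalized Bayesian theorem. *Int. J. Approx. Reason.* 9, 1993.
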